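# Value-Added Regressions with Sorting and Match Effects: How Many Students per Teacher Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressions involving teacher value added (VA) are justified by selection on observables, but the usual theory also assumes that covariates act alike in every classroom. I remove that assumption. There are $J$ teachers, $n$ conditionally independent students per class, bounded outcomes and $d$ continuous covariates. Each class has its own covariate density ($\alpha$-Hölder and bounded away from zero) and its own outcome regressions ($\beta$-Hölder). VA is a teacher's mean outcome in a uniform reference population.

For every fixed $n$, even the sign of the coefficient on VA can fail to be identified. When $J\asymp n^\gamma$, I give an explicit threshold $\gamma^*$ above which no estimator is uniformly root-$J$ consistent. If $\beta\le\max(1,2\alpha)$, the threshold is sharp: below it, suitable VA measures can be used as if they were the truth, with unadjusted standard errors. The threshold equals $4(\alpha+\beta)/d$ when $\beta\le2\alpha$ and is strictly smaller otherwise. If $\beta\le\max(1,\alpha)$, I also obtain the exact minimax exponent for every $\gamma$. The estimators require known smoothness. The results cover VA as an explanatory variable and as an outcome.

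## 1 Introduction

A teacher's value added is meant to say how well a given group of students would do with that teacher. Researchers put estimated VA on the right-hand side of regressions to measure long-run effects (Chetty, Friedman and Rockoff, 2014), and on the left-hand side to learn which teachers are effective. Since teachers do not receive comparable students, these regressions rest on selection on observables.

Deeb (2021) develops inference for such regressions with a fixed class size and many teachers, and finds that sorting on observables matters for standard errors. His model, like most in the literature, also has covariates enter every classroom through the same linear function. This excludes match effects, that is, teachers who are better with some kinds of students than with others (Dee, 2004). I ask what selection on observables delivers once that restriction is replaced by smoothness.

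The difficulty is that the adjustment for covariates must then be made separately for each teacher, from that teacher's own students. Noise in the adjustment averages out across teachers, but bias does not. The best VA measure for a regression is therefore one with very little bias, even if it is barely consistent for any one teacher. The problem becomes one of finding how small this bias can be.

There are four findings. Throughout, outcomes are bounded, classes overlap, and the reference population is uniform. The exponent $\alpha$ measures the smoothness of sorting, $\beta$ measures that of the outcome regressions, and $d$ is the number of covariates.

First, no fixed class size is enough. For every $n$, there are two populations of teachers that generate the same distribution of the data and have long-run coefficients of opposite sign.

Second, when $J\asymp n^\gamma$, uniform root-$J$ estimation is impossible if $\gamma$ exceeds an explicit number $\gamma^*$. For $\beta\le\max(1,2\alpha)$ this threshold is exact. Below it, I construct VA measures for which the leave-year-out regression is asymptotically equivalent to the regression on true VA. When $\alpha=\beta=s$, the required class size is $J^{d/(8s)}$, up to an arbitrarily small change in the exponent. When $\beta>2\alpha$, the formula for $\gamma^*$ changes, and it passes through infinitely many regimes as $\alpha/\beta\to0$.

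Third, for $\beta\le\max(1,\alpha)$, I determine the minimax exponent at every $\gamma$. The lower bound holds for all $\alpha$ and $\beta$.

Fourth, the same statements hold when VA is the dependent variable.

These findings bear on three literatures. The first studies inference with estimated unit effects. Besides Deeb (2021), it includes Kline, Saggio and Sølvsten (2020), de Chaisemartin and Deeb (2024), Chen, Gu and Kwon (2025) and Xie (2025). That work starts from unbiased unit-level estimates, supplied by a linear model, by randomization or by assumption. Here no such estimates exist. Goldsmith-Pinkham, Hull and Kolesár (2024) show that linear regressions with several treatments are contaminated by heterogeneous effects. My lower bounds apply to every estimator. The mechanism behind my first finding, that a few observations reveal only polynomials in a propensity score, also underlies the bounds of Lee and Weidner (2021).

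The second literature concerns incidental parameters. With finite-dimensional unit effects in a likelihood model, Bonhomme, Jochmans and Weidner (2024) allow the number of units to grow like higher and higher powers of the unit size by raising the order of their correction. The unit effects here are functions, and I show that the admissible power is then bounded, whatever correction is used.

The third, and technically the closest, studies functionals of a single nonparametric distribution. Robins et al. (2009, 2017) find the minimax rate for a mean with data missing at random, when the covariate density among respondents is known or sufficiently smooth. They expect slower rates otherwise. Recent work finds such slowdowns in related single-sample problems (Hou and Li, 2026; see also the account of Park's 2026 result in arXiv:2612.45279). The branch $A_1$ of formula (2) below is the trade-off of Robins et al., and my estimator builds on their multiresolution truncation of higher-order terms. Regressions across teachers need the trade-off at variances of order one and larger, which single-sample estimation never uses. To my knowledge, its exact form in that range and its consequences for VA regressions are new.

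Section 2 treats VA as an explanatory variable, Section 3 treats it as an outcome, and Section 4 concludes. Proofs are in the appendices.

## 2 Value Added as an Explanatory Variable

### 2.1 Setup

Teacher $j=1,\dots,J$ teaches $n$ students in each of two years. A student has covariates $X\in[0,1]^d$, a test score $R\in[-1,1]$ and a long-run outcome $Y\in[-1,1]$.

**Assumption 1.**

1. Teacher $j$ has an unobserved type $(P_{j1},P_{j2})$, which is a pair of distributions for $(X,R,Y)$. Types are i.i.d. across teachers.
2. Given the types, all students are independent, and those of teacher $j$ in year $t$ have distribution $P_{jt}$.

The two components of a type may differ, which allows for drift and classroom shocks. Let $f_{jt}$ be the density of $X$ under $P_{jt}$, and let $m^R_{jt}(x)$ and $m^Y_{jt}(x)$ be the conditional means of $R$ and $Y$. Differences in $f_{jt}$ across teachers represent sorting. Differences in the shape of $m_{jt}$ represent match effects.

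Under selection on observables, $m_{jt}(x)$ is the mean potential outcome in class $(j,t)$ of a student with covariates $x$. To compare teachers, I evaluate them all on the same reference population, taken to be uniform:

$$
\mu_{jt}=\int m^R_{jt}(x)\,dx,\qquad \nu_{jt}=\int m^Y_{jt}(x)\,dx .
$$

These are test-score VA and long-run VA. The parameter of interest is the leave-year-out coefficient

$$
\kappa=\frac{\operatorname{Cov}(\nu_{j1},\mu_{j2})}{\operatorname{Cov}(\mu_{j1},\mu_{j2})}. \tag{1}
$$

If $P_{j1}=P_{j2}$, this is the slope in the regression of long-run VA on test-score VA. If instead each $m_{jt}$ is a common linear function plus a teacher effect and a classroom shock, with shocks uncorrelated across years and with the teacher effects, then (1) is the instrumental-variables form of the parameter $\kappa_0$ in Deeb (2021).

Write $\|g\|_{C^s}\le L$ if the derivatives of $g$ up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $\alpha,\beta>0$ and $L\ge4$.

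**Assumption 2.**

1. Almost surely, $f_{jt}\ge1/L$ and $\|f_{jt}\|_{C^\alpha}\le L$.
2. Almost surely, $\|m^R_{jt}\|_{C^\beta}\le L$ and $\|m^Y_{jt}\|_{C^\beta}\le L$.
3. $\operatorname{Cov}(\mu_{j1},\mu_{j2})\ge1/L$.

Point 1 imposes overlap and smooth sorting, point 2 replaces linearity, and point 3 makes the instrument strong. Let $\mathcal P$ be the set of type distributions satisfying both assumptions. Estimators may depend on $(\alpha,\beta,L)$. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the member of $\mathcal P$.

### 2.2 Identification

**Result 1.** *For every $n$, $\alpha$ and $\beta$, there are two members of $\mathcal P$ that give the same distribution of the data, one with $\kappa>0$ and the other with $\kappa<0$. In both, there is no drift, test-score VA is observed without error, and the pooled distribution of covariates is the reference distribution.*

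The expectation of a statistic computed from one class is a polynomial of degree $n$ in that class's distribution. Value added equals $\int(mf)/f$, which is not a polynomial. Observing more teachers does not raise the degree.

### 2.3 Estimation and Inference

I now let $n\to\infty$ with $J\asymp n^\gamma$, for a fixed $\gamma>0$. Put

$$
a=\alpha/d,\qquad b=\beta/d,\qquad \lambda=\max(0,1-\alpha/\beta),\qquad s_p=b+pa .
$$

For $v\ge0$, define

$$
\rho(v)=\min_{p=1,2,\dots}\min\{A_p,B_p\},\qquad A_p=s_p\,\frac{v+p+1}{p},\qquad B_p=s_p\,\frac{v+p+2}{p+\lambda}. \tag{2}
$$

Since $A_p,B_p\ge s_p\to\infty$, the function $\rho$ is locally a minimum of finitely many affine functions. It is positive, continuous, increasing and concave. The upper bounds use the following condition:

$$
\mathrm S(v):\qquad \beta\le1\quad\text{or}\quad(1+v)(\beta-\alpha)\le\alpha .
$$

Thus $\mathrm S(0)$ says that $\beta\le\max(1,2\alpha)$, and $\mathrm S(v)$ holds for every $v$ when $\beta\le\max(1,\alpha)$.

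#### 2.3.1 Bias and Variance in a Single Class

Consider $n$ i.i.d. observations $(X,Y)$ with $|Y|\le1$, whose density $f$ and regression $m$ satisfy points 1 and 2 of Assumption 2. The target is $\theta=\int m$. Worst cases are taken over all such distributions.

**Theorem 1.** *Fix $v\ge0$.*

1. *Any sequence of estimators of $\theta$ with worst-case variance $o(n^v)$ has worst-case absolute bias at least $cn^{-\rho(v)}$ for all large $n$.*
2. *If $\mathrm S(v)$ holds, then for every $\epsilon>0$ there is an estimator with worst-case variance $o(n^v)$ and worst-case absolute bias $O(n^{-\rho(v)+\epsilon})$.*

To interpret (2), suppose that $f$ and $m$ oscillate on $K\gg n$ small cells, with amplitudes $K^{-a}$ and $K^{-b}$. Expanding $1/f$ in $\int(mf)/f$ produces a term of order $p$ and size $K^{-s_p}$. It can be learned only from $p+1$ classmates in the same cell, at a variance of $K^p/n^{p+1}$. Equating this to $n^v$ gives $A_p$.

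The evidence from those $p+1$ students can be cancelled by a second, wider oscillation of $m$, on $K^\lambda$ blocks. One then needs a further classmate in the same block. This gives $B_p$. Point 2 says that, under $\mathrm S(v)$, nothing is harder than these two configurations.

#### 2.3.2 The Class Size Needed for Standard Inference

Let $\widehat\mu_{j1}$, $\widehat\mu_{j2}$ and $\widehat\nu_{j1}$ be the estimators of Theorem 1 with $v=0$. Let $\widehat\kappa$ be the slope in the instrumental-variables regression of $\widehat\nu_{j1}$ on $\widehat\mu_{j1}$ and a constant, with instrument $\widehat\mu_{j2}$. Let $\widehat\sigma^2/J$ be its usual heteroskedasticity-robust variance estimate. Finally, let $\widehat\kappa^\circ$ be the same slope computed from true VA, and set

$$
\gamma^*=2\rho(0).
$$

**Theorem 2.**

1. *If $\gamma>\gamma^*$, there is $c>0$ such that, for large $n$, every estimator $\widetilde\kappa$ satisfies*
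$$
\sup_{\mathcal P}\ \Pr\big(\sqrt J\,|\widetilde\kappa-\kappa|\ge n^c\big)\ge c .
$$
2. *Suppose that $\gamma<\gamma^*$ and $\beta\le\max(1,2\alpha)$, and take $\epsilon<(\gamma^*-\gamma)/2$ in Theorem 1. Then $\sqrt J(\widehat\kappa-\widehat\kappa^\circ)\to0$ and $\widehat\sigma^2-\sigma^2\to0$ in probability, uniformly over $\mathcal P$. Here*
$$
\sigma^2=\frac{E\big[\dot\mu_{j2}^2(\dot\nu_{j1}-\kappa\dot\mu_{j1})^2\big]}{\operatorname{Cov}(\mu_{j1},\mu_{j2})^2},
$$
*and dots denote deviations from means. In particular, $\sqrt J(\widehat\kappa-\kappa)\rightsquigarrow\mathcal N(0,\sigma^2)$ under each member of $\mathcal P$.*

Under the conditions of point 2, standard errors need no correction for the estimation of VA. Above the threshold, no correction can produce uniformly valid intervals of length $O(J^{-1/2})$ at every confidence level.

**Corollary 1.** *If $\beta\le2\alpha$, then $\gamma^*=4(\alpha+\beta)/d$. If $\beta>2\alpha$, then $\gamma^*<4(\alpha+\beta)/d$.*

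For example, $\alpha=1/4$ and $\beta=1$ give $\gamma^*=30/(7d)$, whereas the first formula would give $5/d$. As $\alpha\to0$ with $\beta$ fixed, $\gamma^*$ tends to $2\beta/d$ and the minimizing $p$ in (2) diverges.

#### 2.3.3 The Best Attainable Rate

Let $v(\gamma)=0$ if $\gamma\le\gamma^*$. Otherwise let $v(\gamma)>0$ solve $2\rho(v)+v=\gamma$. Put $r=(\gamma-v(\gamma))/2$. Solving on each affine piece of (2) gives

$$
n^{-r}\asymp\max\Big\{J^{-1/2},\ \max_{p\ge1}(Jn^{p+1})^{-\frac{s_p}{p+2s_p}},\ \max_{p\ge1}(Jn^{p+2})^{-\frac{s_p}{p+\lambda+2s_p}}\Big\}.
$$

**Theorem 3.**

1. *For all $\alpha,\beta,\gamma>0$ and all large $n$, every estimator satisfies $\sup_{\mathcal P}\Pr(|\widetilde\kappa-\kappa|\ge cn^{-r})\ge c$.*
2. *If $\mathrm S(v(\gamma))$ holds, and in particular if $\beta\le\max(1,\alpha)$, then*
$$
\inf_{\widetilde\kappa}\ \sup_{\mathcal P}\ E|\widetilde\kappa-\kappa|=n^{-r+o(1)} .
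$$

When $\gamma>\gamma^*$, the estimator in point 2 lets the variance of each teacher's measure diverge. With so many teachers, the resulting reduction in bias is worth more than the precision lost.

## 3 Value Added as a Dependent Variable

Suppose that a teacher's type also includes an observed characteristic $D_j\in[-1,1]$, such as certification. The parameter is now

$$
\vartheta=\operatorname{Cov}(\mu_{j1},D_j)/\operatorname{Var}(D_j).
$$

**Theorem 4.** *Replace point 3 of Assumption 2 by $\operatorname{Var}(D_j)\ge1/L$. Then the failure of sign identification in Result 1, Theorem 2 and Theorem 3 all hold for $\vartheta$, under the same conditions on $(\alpha,\beta,\gamma)$. In Theorem 2, the estimator is the OLS slope of $\widehat\mu_{j1}$ on $D_j$, and $\sigma^2=E[\dot D_j^2(\dot\mu_{j1}-\vartheta\dot D_j)^2]/\operatorname{Var}(D_j)^2$.*

Moving VA to the left-hand side removes attenuation. It does not remove the bias studied here, which can be correlated with $D_j$.

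## 4 Conclusion

With teacher-specific sorting and match effects, selection on observables does not by itself identify VA regressions at a fixed class size. Standard inference requires classes to grow like a power of the number of teachers, and I have determined that power for $\beta\le\max(1,2\alpha)$.

For a sense of scale, the sample in Deeb (2021) has 5,266 teachers and about 74 students per teacher, so $\gamma\approx2$ even when years are pooled. With $\alpha=\beta=s$, being below the threshold then means $d<4s$. This calculation ignores constants.

Some questions remain open. For $\beta>\max(1,2\alpha)$, the results only place the threshold between $\gamma^*$ and the value obtained by replacing $\beta$ with $\max(1,2\alpha)$. Root-$J$ estimation at $\gamma=\gamma^*$ is not settled. The estimator establishes attainability, but I make no claim about its performance in small classes.

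## Appendix A: Construction of the Value-Added Measure

This appendix concerns one class. Write $w=1+v$, $\rho=\rho(v)$ and $u=mf$, and take $n$ large. Unmarked norms are supremum norms.

### A.1 Monomials and Their Cost

Halve $[0,1]^d$ repeatedly, cycling through the coordinates. After $\ell$ steps there are $2^\ell$ congruent boxes of diameter $O(2^{-\ell/d})$, called the *cells of level $\ell$*. Fix $\eta\in(0,1)$ with $\eta\rho<\epsilon$, and set

$$
q=\lfloor(1-\eta)\log_2n\rfloor,\qquad N=2^q .
$$

Only levels $\ell\ge q$ are used. The *height* of level $\ell$ is $t=\ell/q$, so that $2^\ell=N^t$. Fix an integer $T\ge2$ with $T\min(a,b)>\rho$. A quantity is *negligible* if it is uniformly $O(N^{-\rho}(\log n)^C)$.

A *linear factor of level $\ell$* is a function $Z(x)=E[k(x,X)]$ or $Z(x)=E[k(x,X)Y]$. Here $k$ is a known kernel, bounded by $C2^\ell$, that vanishes unless its arguments share a cell of level $\ell$. A *monomial* is a functional

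$$
\int\Phi(V(x))\prod_iZ_i(x)\,dx
$$

with a bounded number of linear factors $Z_i$. In it, $V$ is a vector of linear factors of level $q$ with values in a fixed compact set, and $\Phi$ is a fixed function that is smooth near that set.

If the $Z_i$ have heights $t_i$, the *cost* of the monomial is

$$
\sum_i(t_i-1)-\max_i(t_i-1).
$$

The cost is zero if there are no factors $Z_i$. It is nondecreasing in each height.

**Lemma A.1.** *A monomial of cost at most $w$ has an estimator with bias $O(n^{-\rho})$ and variance $O(N^w/n)$.*

*Proof.* We may take $\Phi$ smooth and compactly supported. Split the class into a bounded number of subsamples of size proportional to $n$. Using a separate subsample for each, form sample averages $\widehat Z_i$ estimating $Z_i$ and $\widehat V^0,\dots,\widehat V^M$ estimating $V$. As in Koltchinskii and Li (2023), put

$$
\widehat\Phi=\sum_{i=0}^M\frac1{i!}\,\Phi^{(i)}(\widehat V^0)\big[\widehat V^1-\widehat V^0,\dots,\widehat V^i-\widehat V^0\big].
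$$

The estimator is $\int\widehat\Phi\prod_i\widehat Z_i$.

Given $\widehat V^0$, the mean of $\widehat\Phi$ is a Taylor polynomial for $\Phi(V)$. The summands of $\widehat V^0(x)$ are bounded by $CN$ and have variance at most $CN$. Rosenthal's inequality therefore gives

$$
|E\widehat\Phi(x)-\Phi(V(x))|\le C\,E|\widehat V^0(x)-V(x)|^{M+1}\le C(N/n)^{(M+1)/2}.
$$

Since $N/n\le n^{-\eta}$ and the $Z_i$ are bounded, a large fixed $M$ gives the bias bound.

For the variance, say that a random function $H$ *has level $\ell$* if

$$
\|EH\|\le C,\qquad \sup_xE[H(x)^2]\le C2^\ell/N,\qquad \operatorname{Var}\Big(\int HG\Big)\le\frac Cn\int G^2\quad\text{for all }G\in L^2 .
$$

The estimator of a linear factor of level $\ell$ has level $\ell$. Likewise, $\varphi(\widehat V^0)$ has level $q$ when $\varphi$ is bounded and Lipschitz. The first two properties are immediate. For the third, replacing one student with covariate $X$ by another with covariate $X'$ changes $\int HG$ by at most $C(\bar G(X)+\bar G(X'))/n$, where $\bar G$ is the cell average of $|G|$. Since $E\bar G(X)^2\le L\int G^2$, the Efron–Stein inequality gives the claim.

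After expansion, the estimator is a bounded sum of terms $\int H_1\cdots H_k$. The factors are independent, and we order their levels as $\ell_1\ge\dots\ge\ell_k$. Each term minus its mean equals

$$
\sum_i\int\Big(\prod_{i'<i}EH_{i'}\Big)(H_i-EH_i)\prod_{i'>i}H_{i'} .
$$

Conditioning on the later factors shows that the $i$th summand has second moment at most $(C/n)\prod_{i'>i}(2^{\ell_{i'}}/N)$. The highest level never appears in this product, and factors of level $q$ contribute one. The bound is thus at most $CN^w/n$. **Q.E.D.**

**Lemma A.2.** *Under $\mathrm S(v)$, $\theta$ is a sum of $O((\log n)^C)$ monomials of cost at most $w$, plus a negligible remainder. The list of monomials does not depend on $(f,m)$, and involves finitely many functions $\Phi$.*

The proof has two cases. In both, $P_\ell$ is the $L^2$ projection onto functions that are polynomials of a fixed degree on each cell of level $\ell$. Its kernel is of the kind allowed in a linear factor, so $P_\ell$ is bounded in the supremum norm. Put

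$$
f_\ell=P_\ell f,\qquad z_\ell=(f_\ell-f_{\ell-1})/f_q\quad(\ell>q).
$$

The degree will be at least $\lceil\alpha\rceil-1$. Hence $f_q\ge1/(2L)$, and both $\|f-f_\ell\|$ and $\|z_\ell\|$ are $O(2^{-a\ell})$.

### A.2 Proof of Lemma A.2 When $w(\beta-\alpha)\le\alpha$

Use degree $\lceil\alpha\rceil+\lceil\beta\rceil$ for $P_\ell$. On each cell of level $q$, let $\bar m=\phi'\xi$ be the $f$-weighted least-squares approximation to $m$ by a polynomial of degree $\lceil\beta\rceil-1$. Here $\phi$ is a fixed polynomial basis in the cell's rescaled coordinates, and $\xi=\Gamma^{-1}U$, where $\Gamma$ and $U$ are the cell averages of $\phi\phi'f$ and $\phi u$.

The entries of $\Gamma$ and $U$ are linear factors of level $q$, and the eigenvalues of $\Gamma$ are bounded away from zero. So $\int\bar m$ is a monomial of cost zero. The approximation is bounded in the supremum norm and reproduces polynomials, so $\|m-\bar m\|\le CN^{-b}$.

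Let $\widetilde u=(m-\bar m)f$, so that $\theta=\int\bar m+\int\widetilde u/f$. On a cell of level $\ell$, the function $m-\bar m$ is within $C2^{-b\ell}$ of a polynomial of size $O(N^{-b})$, and $f$ is within $C2^{-a\ell}$ of a bounded polynomial. Since $P_\ell$ reproduces the product of these polynomials,

$$
\|\widetilde u-P_\ell\widetilde u\|\le CN^{-\chi(\ell/q)},\qquad \chi(t)=\min(bt,\ b+at).
$$

Put $y_q=P_q\widetilde u$ and $y_\ell=(P_\ell-P_{\ell-1})\widetilde u$ for $\ell>q$. Then $\|y_\ell\|\le CN^{-\chi(\ell/q)}$. Up to negligible errors,

$$
\widetilde u=\sum_{\ell=q}^{Tq}y_\ell,\qquad \frac1f=\frac1{f_q}\sum_{k=0}^T\Big(-\sum_{\ell=q+1}^{Tq}z_\ell\Big)^k .
$$

Thus $\int\widetilde u/f$ is, up to a negligible error, a signed sum of $O((\log n)^C)$ terms $\int f_q^{-1}y_{\ell_0}z_{\ell_1}\cdots z_{\ell_k}$. Because $P_\ell\widetilde u=P_\ell u-\xi'P_\ell(\phi f)$, each term is a bounded sum of monomials with heights at most $t_i=\ell_i/q$. The term has size $O(N^{-e})$, where

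$$
e=\chi(t_0)+a(t_1+\dots+t_k).
$$

It suffices to show that $e\ge\rho$ whenever $(t_0,\dots,t_k)$ has cost above $w$, since those terms can then be dropped.

Treat the heights as real numbers. Lower the largest to the second largest, and then shrink all $t_i-1$ by a common factor until the cost equals $w$. Neither step increases $e$. The maximum $t$ is now attained at least twice, so $t\le1+w$. The hypothesis of this case gives $\chi(s)=bs$ for $s\le1+w$. Also $\sum_{i=0}^kt_i=w+k+t$. Hence

$$
e=(b-a)t_0+at+a(w+k).
$$

Write $\tau_k=(w+k)/k$. Then $t\ge\tau_k$ and $A_k=b\tau_k+a(w+k)$.

If $t_0\ge\tau_k$, then $t\ge t_0$ gives $e\ge A_k$.

If $t_0<\tau_k$, then $k\ge2$ and $t\ge(w+k-t_0)/(k-1)$. Substituting bounds $e$ below by an affine function of $t_0\in[1,\tau_k]$. At $t_0=\tau_k$ it equals $A_k$. At $t_0=1$ it equals $b+a\tau_{k-1}+a(w+k-1)$, which is at least $A_{k-1}$ because $\tau_{k-1}\le1+w$.

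In both cases $e\ge\rho$. **Q.E.D.**

### A.3 Proof of Lemma A.2 in the Remaining Case

Now $\alpha<\beta\le1$. Use degree zero, and put

$$
u_\ell=P_\ell u,\qquad m_\ell=u_\ell/f_\ell,\qquad F_\ell=f_\ell/f_q=1+z_{q+1}+\dots+z_\ell .
$$

Since $m_\ell$ is a weighted cell average of $m$, we have $\|m_\ell-m\|\le C2^{-b\ell}$.

*Step 1: telescoping.* Fix $\ell>q$, with height $t$. Let $\mathcal F$ be the set of functions that are constant on cells of level $\ell-1$. The function $z_\ell$ takes opposite values on the two halves of each such cell. Therefore $z_\ell$ is orthogonal to $\mathcal F$, and $z_\ell^2\in\mathcal F$.

For $G\in\mathcal F$, define $I_\ell(G)=\int m_\ell z_\ell G$. By orthogonality,

$$
I_\ell(G)=\int(m_\ell-m_k)z_\ell G\quad(q\le k<\ell),\qquad |I_\ell(G)|\le CN^{-(a+b)t}\|G\| . \tag{3}
$$

The function $(m_\ell-m_{\ell-1})F_\ell=(u_\ell-m_{\ell-1}f_\ell)/f_q$ is also orthogonal to $\mathcal F$. Integrating it against $G/F_{\ell-1}$ gives

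$$
\int(m_\ell-m_{\ell-1})G=-I_\ell(G/F_{\ell-1}). \tag{4}
$$

Up to a negligible error, it follows that

$$
\theta=\int u_q/f_q-\sum_{\ell=q+1}^{Tq}I_\ell(1/F_{\ell-1}).
$$

The first term is a monomial of cost zero.

Call a *word* any product $W$ of $p-1\ge0$ factors from $z_{q+1},\dots,z_\ell$ in which $z_\ell$ occurs an even number of times. Words belong to $\mathcal F$. Expanding $1/F_{\ell-1}$ through order $T$ reduces the problem to the terms $I_\ell(W)$.

Let $\Sigma$ be $t$ plus the sum of the heights of the factors in $W$, so that $p\le\Sigma\le pt$. By (3), $|I_\ell(W)|\le CN^{-bt-a\Sigma}$. We drop the term unless

$$
bt+a\Sigma<\rho . \tag{5}
$$

*Step 2: a recursion.* For $q\le k<\ell$, let

$$
\Psi_k(W)=\int f_q^{-2}(u_\ell f_k-u_kf_\ell)\,z_\ell W=\int(m_\ell-m_k)F_kF_\ell\,z_\ell W .
$$

The first expression shows that $\Psi_k(W)$ is a bounded sum of monomials of cost at most $t_0+\Sigma-p-1$, where $t_0=k/q$.

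In the second expression, substitute $F_\ell=F_{\ell-1}+z_\ell$. Apply (3) to the part containing $F_{\ell-1}$. In the other part, write $m_\ell-m_k=(m_\ell-m_{\ell-1})+(m_{\ell-1}-m_k)$ and apply (4). Rearranging gives

$$
I_\ell(W)=\Psi_k(W)+I_\ell(W\Lambda_k)-\int(m_{\ell-1}-m_k)F_kz_\ell^2W, \tag{6}
$$

where

$$
\Lambda_k=1-F_kF_{\ell-1}+F_kz_\ell^2/F_{\ell-1}.
$$

The last integral in (6) is zero if $k=\ell-1$, and is $O(N^{-bt_0-at-a\Sigma})$ in general. It is therefore negligible for the choice

$$
k=\max\big\{q,\ \min\{\ell-1,\ \lfloor q(\rho-at-a\Sigma)/b\rfloor\}\big\}.
$$

With this choice, either $t_0=1$, or

$$
t_0\le t\quad\text{and}\quad bt_0+at+a\Sigma\le\rho . \tag{7}
$$

Up to an element of $\mathcal F$ with negligible norm, $\Lambda_k$ is a signed sum of $O((\log n)^C)$ nonempty words of bounded length. So (6) replaces $I_\ell(W)$ by $\Psi_k(W)$ and terms of the same form with longer words. We apply (6) to those terms in turn, choosing $k$ afresh each time. Since (5) fails once $p\ge T$, the process ends within $T$ rounds and creates $O((\log n)^C)$ terms.

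*Step 3: the cost.* It remains to show that $S=t_0+\Sigma$ is at most $w+p+1$. From (5) and $t\ge\Sigma/p$,

$$
s_p\Sigma/p<\rho . \tag{8}
$$

Since $\rho\le A_p$, this gives $\Sigma<w+p$, which settles the case $t_0=1$.

Otherwise (7) holds, and we claim that

$$
\rho\ge S\min\Big\{\frac{s_{p+1}}{p+1},\ \frac{s_p}{p+\lambda}\Big\}. \tag{9}
$$

- If $t_0\ge S/(p+1)$, then (7) gives $\rho\ge bt_0+aS\ge Ss_{p+1}/(p+1)$.
- If $t_0\le\lambda S/(p+\lambda)$, then $\Sigma\ge pS/(p+\lambda)$, and (8) gives $\rho\ge Ss_p/(p+\lambda)$.
- Between these values, (7) gives $\rho\ge bt_0+a(p+1)(S-t_0)/p$. This bound is affine in $t_0$. Because $b\lambda=b-a$, it equals the two preceding bounds at the two endpoints.

This proves (9). On the other hand, $\rho\le\min(A_{p+1},B_p)$, which is $w+p+1$ times the minimum in (9). Hence $S\le w+p+1$. **Q.E.D.**

## Appendix B: Two Populations That Are Hard to Distinguish

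The construction uses independent random bumps, as in Birgé and Massart (1995) and Robins et al. (2009), and moment matching, as in Cai and Low (2011). It adds a cancellation between two scales.

Let $h$ be smooth and compactly supported in $(0,1)^d$, with $|h|\le1$, $\int h=0$ and $\int h^i\ne0$ for every $i\ge2$. Three disjoint translates of a small nonnegative bump, with weights $1,1,-2$, give such a function.

Let $K_0\le K$ be powers of $2^d$. Divide $[0,1]^d$ into $K_0$ equal cubes, called *blocks*, and into $K$ equal cubes, called *cells*. Fix integers $p$ and $M\ge1$. There are two designs.

- **Design I:** $p\ge0$, $K_0=K$ and $g=h^{p+1}$.
- **Design II:** $p\ge1$, $K^\lambda\le K_0=o(K)$ and $g=h^2$.

Let $\widetilde h$ be a rescaled copy of $h$ on every cell, and $\widetilde g$ a rescaled copy of $g$ on every block. The integral $\int\widetilde g\,\widetilde h^{p+1}$ equals $\int h^{2p+2}$ in Design I and tends to $\int h^2\int h^{p+1}$ in Design II. It is therefore bounded away from zero for large $K$.

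Write $\langle\cdot\rangle$ for the average over $\omega$ uniform on $[-1,1]$. Let $\mathcal L_p$ be the Legendre polynomial of degree $p$. It satisfies $|\mathcal L_p|\le1$, $\langle\mathcal L_p\omega^i\rangle=0$ for $i<p$, and $\iota_p:=\langle\mathcal L_p\omega^p\rangle>0$. By linear independence of the powers of $\omega$, there is also a polynomial $\psi$ with $|\psi|\le1$ on $[-1,1]$, $\langle\psi\omega\rangle>0$, and $\langle\psi\omega^i\rangle=0$ for $i=0,2,3,\dots,M$.

Define priors $\pi_\pm$ as follows. Independently for each block, draw:

- a fair sign $S$;
- given $S$, an independent $\omega\in[-1,1]$ for each cell of the block, with density $\frac12\{1+S\mathcal L_{p+1}(\omega)/2\}$;
- independently of these, $\tau\in[-1,1]$ with density $\frac12(1\pm\psi)$.

Let $\varepsilon_f=c_1K^{-a}$ and $\varepsilon_m=c_1K_0^{-b}$, with $c_1$ small. On each cell, set

$$
f=1+\varepsilon_f\,\omega\widetilde h,\qquad m=\tau m^*,\qquad m^*=\varepsilon_m\widetilde g\left\{S-\frac{\iota_{p+1}}{2\iota_p}\cdot\frac{\varepsilon_f\widetilde h}{f}\cdot\frac{\mathcal L_p(\omega)}{1+S\mathcal L_{p+1}(\omega)/2}\right\}.
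$$

Given $(f,m)$, draw $2n$ i.i.d. observations, with $X$ of density $f$ and $Y\in\{-1,1\}$ of conditional mean $m(X)$. Let $\mathbb P_\pm$ be the resulting mixture distributions, and let $\mathsf H^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$. Put $\delta=K_0^{-b}K^{-(p+1)a}$.

**Lemma B.1.** *For small $c_1$ and large $K$:*

1. *The pair $(f,m)$ satisfies points 1 and 2 of Assumption 2, $\|m\|\le C\varepsilon_m\le1/2$, and $E_\pm f\equiv1$.*
2. *$E_+\theta=-E_-\theta$ and $|E_+\theta|\ge c\delta$.*
3. *If $2n\le\min(p+1,M)$, then $\mathbb P_+=\mathbb P_-$.*
4. *If $K_0\ge n$, then $\mathsf H^2\le C\delta^2n^{p+2}K^{-p}K_0^{-1}+CK_0^{1-2b(M+1)}$.*

*Proof.* *Point 1.* Consider a sum of smooth functions compactly supported in disjoint cubes of side $\ell$. If their derivatives of each order $i\le\lceil s\rceil$ are $O(\ell^{s-i})$, the sum has bounded $C^s$ norm. This applies to $f-1$ on cells, with $s=\alpha$, and to the first part of $m^*$ on blocks, with $s=\beta$. It also applies to the second part of $m^*$ on cells, because $\varepsilon_m\varepsilon_f\le c_1^2K^{-\lambda b-a}\le c_1^2K^{-b}$. All three norms are $O(c_1)$. Finally, $\int h=0$ makes $f$ a density, and each $\omega$ is marginally uniform.

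*Point 2.* Expanding $1/f$ in powers of $\varepsilon_f$ gives

$$
E\int m^*=-\frac{\iota_{p+1}}{2\iota_p}\,\varepsilon_m\varepsilon_f\int\widetilde g\,\widetilde h\left\langle\frac{\mathcal L_p}{1+\varepsilon_f\omega\widetilde h}\right\rangle=\frac{\iota_{p+1}}2\,\varepsilon_m(-\varepsilon_f)^{p+1}\int\widetilde g\,\widetilde h^{p+1}+O(\varepsilon_m\varepsilon_f^{p+2}).
$$

Multiplying by $E_\pm\tau=\pm\langle\psi\omega\rangle$ proves the claim.

*Points 3 and 4.* Every block has probability $1/K_0$ whatever $f$ is. The students' block labels are therefore independent of $(f,m)$, and given these labels, the data in different blocks are independent.

Consider a block containing $k$ students. Relative to uniform covariates and fair signs, their data have density

$$
\mathsf p_\pm=E_\pm\prod_{i=1}^kf(x_i)\{1+y_i\tau m^*(x_i)\}\ \ge\ 4^{-k}.
$$

Expand the product in powers of $\tau$. The moments of orders $0,2,\dots,M$ agree under the two priors, so

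$$
\mathsf p_+-\mathsf p_-=2\langle\psi\omega\rangle\sum_iy_iU_i+O(C^k\varepsilon_m^{M+1}),\qquad U_i=E\Big[m^*(x_i)\prod_{i'}f(x_{i'})\Big]. \tag{10}
$$

The remainder is zero when $k\le M$.

For a cell $Q$, let $F_Q(\omega)=\prod_{x_i\in Q}\{1+\varepsilon_f\omega\widetilde h(x_i)\}$ and $G_Q=\frac12\langle\mathcal L_{p+1}F_Q\rangle$. Then $E[F_Q\mid S]=\langle F_Q\rangle+SG_Q$. Let $Q_1$ be the cell containing $x_1$, and put

$$
G'=\Big\langle\mathcal L_p\prod_{i\ne1,\ x_i\in Q_1}\{1+\varepsilon_f\omega\widetilde h(x_i)\}\Big\rangle .
$$

The definition of $m^*$ gives

$$
U_1=\varepsilon_m\widetilde g(x_1)\,E\Big[S\prod_Q(\langle F_Q\rangle+SG_Q)-\frac{\iota_{p+1}}{2\iota_p}\,\varepsilon_f\widetilde h(x_1)\,G'\prod_{Q\ne Q_1}(\langle F_Q\rangle+SG_Q)\Big].
$$

Three facts follow, and they hold for every $U_i$ by symmetry.

- If every cell holds at most $p$ students, then $G'$ and all $G_Q$ vanish by orthogonality. So $U_1=0$.
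- Suppose that $k=p+1$ and all the students share a cell. Then $G_{Q_1}=\frac12\iota_{p+1}\varepsilon_f^{p+1}\prod_i\widetilde h(x_i)$ and $G'=\iota_p\varepsilon_f^p\prod_{i\ne1}\widetilde h(x_i)$. The two terms cancel, and again $U_1=0$.
- In general, if $Q$ holds $k_Q$ students, then $|\langle F_Q\rangle|\le2^{k_Q}$ and $|G_Q|\le2^{k_Q}\varepsilon_f^{p+1}$, while $|G'|\le2^k\varepsilon_f^p$. Empty cells contribute a factor of one. In the first product, the term containing no $G_Q$ drops out because $ES=0$. Hence $|U_1|\le C^k\delta$.

The sum in (10) thus vanishes unless $k\ge p+2$ and some cell holds at least $p+1$ students. This proves point 3.

Under uniform covariates, the probability that some $p+1$ of the $k$ students share a cell is at most $2^k(K_0/K)^p$. The squared Hellinger distance for the block is at most $\int(\mathsf p_+-\mathsf p_-)^2/\mathsf p_-$, and so at most

$$
C^k\big\{\delta^2(K_0/K)^p\,\mathbf 1(k\ge p+2)+\varepsilon_m^{2M+2}\big\}.
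$$

The block holds $k$ students with probability at most $(2n/K_0)^k/k!$. When $K_0\ge n$, the expectation of the last display is therefore at most

$$
C\delta^2(K_0/K)^p(n/K_0)^{p+2}+C\varepsilon_m^{2M+2}.
$$

Squared Hellinger distance is subadditive over independent components. Summing over the $K_0$ blocks proves point 4. **Q.E.D.**

**Lemma B.2.** *For every $v\ge0$, the priors can be chosen so that $\|m\|\to0$ uniformly and, for large $n$,*

$$
|E_+\theta|\ge cn^{-\rho(v)},\qquad \mathsf H^2\le Cn^{-2\rho(v)-v}.
$$

*Proof.* If $\rho(v)=A_{p+1}$ for some $p\ge0$, use Design I with $K\asymp n^{(v+p+2)/(p+1)}$.

Otherwise $\rho(v)=B_p<A_p$ for some $p\ge1$. Put $t=(v+p+2)/(p+\lambda)$. The inequality $B_p<A_p$ says that $pt<v+p+1$, so $\lambda t>1$. In particular $0<\lambda<1$ and $b\lambda=b-a$. Use Design II with $K\asymp n^t$, and with $K_0$ the smallest power of $2^d$ that is at least $K^\lambda$.

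In both cases $K_0/n\to\infty$, $\delta\asymp n^{-\rho(v)}$ and $n^{p+2}K^{-p}K_0^{-1}\asymp n^{-v}$. Lemma B.1 with a large fixed $M$ completes the proof. **Q.E.D.**

## Appendix C: Proofs of the Main Results

### C.1 Proof of Result 1

Give each teacher a fair sign $\zeta_j$, and let all of that teacher's students have $R=\zeta_j/2$. In population $\pm$, draw $(f_j,m_j^Y)$ from $\pi_{\pm\zeta_j}$ and use it in both years. Then $\operatorname{Cov}(\mu_{j1},\mu_{j2})=1/4$, both populations belong to $\mathcal P$, and

$$
\kappa=\pm2E_+\theta . \tag{11}
$$

Since $\zeta_j$ is observed, the squared Hellinger distance between the two distributions of one teacher's data equals $\mathsf H^2$. Use Design I with $p=M=2n$ and $K$ large. Lemma B.1 gives $\mathsf H=0$, $E_+\theta\ne0$ and a uniform pooled covariate distribution. **Q.E.D.**

### C.2 Proof of Theorem 1

For point 1, use the priors of Lemma B.2 and a change-of-expectation inequality of the kind in Derumigny and Schmidt-Hieber (2023). By Cauchy–Schwarz,

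$$
|E_+\widehat\theta-E_-\widehat\theta|\le\mathsf H\,\big(2E_+\widehat\theta^2+2E_-\widehat\theta^2\big)^{1/2}.
$$

Let $\mathsf b_n$ be the worst-case absolute bias. We need only consider those $n$ with $\mathsf b_n\le n^{-\rho(v)}$. Since $|\theta|\le\|m\|\to0$ and $v\ge0$, we then have $E_\pm\widehat\theta^2=o(n^v)$. Hence $2|E_+\theta|\le2\mathsf b_n+o(n^{-\rho(v)})$, which proves point 1.

For point 2, apply Lemma A.1 to each monomial in Lemma A.2 and add the estimators. The bias is $O(N^{-\rho}(\log n)^C)=O(n^{-\rho+\epsilon})$. By the triangle inequality for standard deviations, the variance is

$$
O\big((\log n)^CN^{1+v}/n\big)=O\big((\log n)^Cn^{v-\eta}\big)=o(n^v).
$$

**Q.E.D.**

### C.3 Proof of Theorem 2

Point 1 follows from point 1 of Theorem 3, proved in C.5, because $r<\gamma/2$ when $\gamma>\gamma^*$.

For point 2, consider the five variables

$$
\widehat\nu_{j1},\quad\widehat\mu_{j1},\quad\widehat\mu_{j2},\quad\widehat\nu_{j1}\widehat\mu_{j2},\quad\widehat\mu_{j1}\widehat\mu_{j2}. \tag{12}
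$$

Given the type, each of the first three has bias $o(J^{-1/2})$ and mean squared error $o(1)$, uniformly. The two years are conditionally independent and true VA is bounded, so the products have the same two properties.

Teachers are independent. Each sample mean in (12) therefore differs from its counterpart based on true VA by $o_P(J^{-1/2})$. The slope is a smooth function of these means wherever its denominator is bounded away from zero. Point 3 of Assumption 2 then gives $\widehat\kappa-\widehat\kappa^\circ=o_P(J^{-1/2})$. The central limit theorem and the delta method give the limit of $\widehat\kappa^\circ$.

Finally, $\widehat\sigma$ is the root mean square of the centered instrument times the residual, divided by the absolute sample covariance of $\widehat\mu_{j1}$ and $\widehat\mu_{j2}$. That product is a linear combination of a constant and the variables in (12), with consistently estimated coefficients. Each variable in (12) differs from its true counterpart by $o_P(1)$ in sample root mean square. The triangle inequality and the law of large numbers for bounded variables give $\widehat\sigma-\sigma=o_P(1)$. All bounds are uniform over $\mathcal P$. **Q.E.D.**

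### C.4 Proof of Corollary 1

At $v=0$, we have $B_p\ge A_p$ exactly when $\lambda\le p/(p+1)$. Also $A_p-A_1=(p-1)(a-b/p)$. If $\beta\le2\alpha$, then $\lambda\le1/2$, and the minimum in (2) is $A_1=2(a+b)$. If $\beta>2\alpha$, then $\lambda>1/2$ and $B_1<A_1$. **Q.E.D.**

### C.5 Proof of Theorem 3

*Lower bound.* Suppose that two populations have $\kappa=\pm\Delta$, and that the squared Hellinger distance for one teacher is at most $C/J$. The Hellinger affinity of the full samples is then at least $(1-C/(2J))^J\ge c$. By Le Cam's inequality, the two error probabilities of any test sum to at least $c^2/2$. Any estimator thus errs by at least $|\Delta|$ with probability at least $c^2/4$ in one of the two populations.

If $\gamma>\gamma^*$, use the populations in (11) with the priors of Lemma B.2 at $v=v(\gamma)$. Then $\mathsf H^2\le Cn^{-\gamma}$ and $|\Delta|\ge cn^{-\rho(v)}=cn^{-r}$.

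If $\gamma\le\gamma^*$, let $f\equiv1$ and $R=\zeta_j/2$. Give all students of a teacher the same outcome $Y\in\{-1,1\}$, drawn as part of the type with conditional mean $\pm\zeta_j/(2\sqrt J)$. Then $\kappa=\pm J^{-1/2}$, and the squared Hellinger distance is $O(1/J)$.

*Upper bound.* Let $v=v(\gamma)$, so that $\rho(v)\ge r$ and $n^v/J\asymp n^{-2r}$. The parameter $\kappa$ depends on three means and two means of products. Multiplying two estimators of variance $n^v$ would be too noisy, so for the products I use the device of Smolyak (1963).

Let $\theta$ and $\theta'$ be VA in the two years, and condition on the type. Fix an integer $M$ and put $v_i=iv/M$. Condition $\mathrm S(v)$ implies $\mathrm S(v_i)$ for $0\le i\le M$. Let $\widehat\theta_i$ and $\widehat\theta_i'$ be the estimators of Theorem 1 at $v_i$, with means $\theta_i$ and $\theta_i'$, and let $\widehat\theta_{-1}=0$. Estimate $\theta\theta'$ by

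$$
\sum_{i=0}^M(\widehat\theta_i-\widehat\theta_{i-1})\,\widehat\theta'_{M-i}.
$$

By independence of the two years, its second moment is $O(n^v)$. Its bias is

$$
(\theta_M-\theta)\theta'+\theta_0(\theta'_M-\theta')+\sum_{i=1}^M(\theta_i-\theta_{i-1})(\theta'_{M-i}-\theta').
$$

The first two terms are $O(n^{-\rho(v)+\epsilon})$. The $i$th summand is $O(n^{-\rho(v_{i-1})-\rho(v_{M-i})+2\epsilon})$. Being positive and concave, $\rho$ is subadditive, so

$$
\rho(v_{i-1})+\rho(v_{M-i})\ge\rho(v-v/M).
$$

By continuity, the bias is $O(n^{-\rho(v)+3\epsilon})$ for a large fixed $M$.

Use $\widehat\theta_M$ for the three means. Averaging over teachers then estimates all five population moments with root mean squared error $O(n^{-r+3\epsilon})$. Clip the five estimates to $[-1,1]$, and truncate the estimated denominator of (1) from below at $1/L$. The resulting ratio is a Lipschitz function of the estimates and equals $\kappa$ at the true moments. Its risk is therefore $O(n^{-r+3\epsilon})$. Since $\epsilon$ is arbitrary, this and the lower bound prove point 2. **Q.E.D.**

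### C.6 Proof of Theorem 4

For the negative results, take the populations in C.1 and C.5. Set $D_j=\zeta_j/2$, let the test score play the role that $Y$ played there, and set the long-run outcome to zero. The Hellinger distances are unchanged, and $\vartheta$ takes the values that $\kappa$ took.

For the positive results, $D_j$ is bounded and is fixed given the type. So $\widehat\mu_{j1}$ and $D_j\widehat\mu_{j1}$ satisfy the conditional bias and variance bounds of Theorem 1. The arguments in C.3 and C.5 apply to the sample means of $\widehat\mu_{j1}$, $D_j\widehat\mu_{j1}$, $D_j$ and $D_j^2$, and no product of two estimated quantities is needed. **Q.E.D.**
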